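\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Noisy Support Recovery for Sparse Fourier Phase Retrieval: A Sharp Threshold and Planted Clique Hardness for Random Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much noise sparse Fourier \textit{phase retrieval} can tolerate. About $s=N^\theta$ scatterers, $0<\theta<1/2$, are placed at random among $N$ pixels in any fixed dimension, and each nonzero lag of the autocorrelation is observed with Gaussian noise of variance $\sigma^2$. Put $\tau=\sigma^2\ln N$. The existing guarantee for this model requires $\theta<1/4$ and $\tau$ below a constant. For amplitudes of modulus between $1$ and a constant, we give an algorithm that recovers the exact support with high probability in time $N^{O(1+\tau)}$, for all $\tau$ up to a constant multiple of $s$. For unit amplitudes, we prove that exact recovery has a sharp threshold at $\tau=s/\max\{4(1-\theta),2(1+\sqrt\theta)^2\}$. Under the planted clique conjecture, polynomial-time recovery fails far earlier: at $\tau\ge C\ln^2N$ for unit amplitudes if $\theta<1/4$, and at $\tau\ge N^{2\theta-1/2+\eps}$ for some bounded integer amplitudes if $1/4\le\theta<1/2$. Finally, for unit amplitudes and every $\theta<1/2$, we prove unconditionally that polynomials of degree $O(\ln N)$ give no nontrivial estimate of the difference set once $\tau\to\infty$.
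\end{abstract}

\section{Introduction}
A detector in a diffraction experiment records the intensity of a wave and loses its phase. Reconstructing the object from such data is the \textit{phase retrieval} problem. For a finitely supported signal $x$ on $\Z^d$, oversampled Fourier intensities carry the same information as the autocorrelation
\begin{equation}\label{auto}
a_x(w)=\sum_u x(u+w)\overline{x(u)} .
\end{equation}
Translation, conjugate reflection and a global phase do not change $a_x$. Signals related by these operations are called \textit{equivalent}.

\subsection{The combinatorial approach and its noise limit}
If $x$ is sparse with support $V$ and no cancellation occurs, the support of $a_x$ is the difference set $V-V$. Jaganathan, Oymak and Hassibi \cite{JOH} showed that a random set of $N^\theta$ out of $N$ points on a line can be recovered from its difference set in polynomial time when $\theta<1/2$. Novikov and White \cite{NW} gave a faster algorithm, MISTR, for Gaussian point processes in dimension $d\ge2$.

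Both papers treat noise by thresholding the autocorrelation, and both restrict their noisy guarantees to $\theta<1/4$. Suppose each lag carries Gaussian noise of variance $\sigma^2$, and put
\[
\tau=\sigma^2\ln N .
\]
For amplitudes of order one, the condition in \cite{NW} says that $\tau$ is below a small constant. Novikov and White leave open the largest tolerable noise level for $\theta\ge1/4$, where differences collide and can cancel.

Thresholding cannot go much further, because the largest lags containing only noise have size about $\sqrt{2\tau}$. On the other hand, each scatterer contributes to about $N^\theta$ lags, so the data are very redundant. We ask how much noise this redundancy can absorb, and how much of that tolerance is available to an efficient algorithm.

\subsection{Related work}
Uniqueness for signals without collisions is studied in \cite{RCLV}, and errors in the locations of the differences in \cite{Baechler}. Zhang and Zhang \cite{ZZ} prove Lipschitz stability for the periodic problem up to sparsity of order $\sqrt N$. Their bounds compare signals inside one prescribed random support, whereas our task is to find the support.

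Reductions from planted clique are an established way to show that a statistical problem is hard \cite{BR,MW,BBH18,BBH19}. Brennan and Bresler \cite{BB} used a variant of the conjecture for sparse phase retrieval with Gaussian measurement vectors. We know of no earlier reduction of this kind for Fourier magnitudes. Our unconditional lower bound uses the low-degree estimation framework of Schramm and Wein \cite{SW}.

The closest analogue of our sharp threshold concerns locating a principal submatrix in Gaussian noise \cite{HWX}, and the constants turn out to agree. There one observes an $N\times N$ matrix whose entries are labelled by pairs of sites. Here there are only $O(N)$ observations, and a lag does not reveal which pair produced it.

\subsection{Our contribution and organization of paper}
For random supports of expected size $s=N^{\theta+o(1)}$, $0<\theta<1/2$, we prove four results.
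\begin{enumerate}
\item For amplitudes of modulus in $[1,B]$, exact support recovery takes time $N^{O(1+\tau)}$ for all $\tau\le cs$. This is polynomial for every bounded $\tau$, including in the collision regime.
\item For unit amplitudes, we determine the largest tolerable noise level with its leading constant. The corresponding variance exceeds the thresholding limit by a factor of order $s$.
\item Under the planted clique conjecture, for every $\theta<1/2$ there is a polynomially wide range of noise levels in which recovery is possible but not in polynomial time. For $\theta<1/4$ this holds with unit amplitudes and locates the polynomial-time limit within a factor $O(\ln^2N)$. For larger $\theta$ it uses bounded integer amplitudes.
\item For unit amplitudes, polynomials of logarithmic degree fail as soon as $\tau\to\infty$. For data that agree with ours with high probability, they fail up to degree $\min\{c\tau\ln N,N^c\}$. The first term matches the logarithm of our running time when $\tau\ge1$.
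\end{enumerate}

Section \ref{sec:alg} describes the algorithm. Section \ref{sec:results} states the theorems and the two lemmas behind them. All proofs are in the appendix.

\section{Algorithm}\label{sec:alg}
\subsection{Notation and Setting}
Fix $d\ge1$, $\theta\in(0,1/2)$ and $B\ge1$. The image window is $\Lambda=\{0,\dots,n-1\}^d$, with $N=n^d$, and $s=N^{\theta+o(1)}$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ depend only on fixed parameters and may change from line to line.

The signal $x$ has support $V\subseteq\Lambda$, and $1\le|x|\le B$ on $V$. A \textit{copy} of $V$ is a set $t+V$ or $t-V$ with $t\in\Z^d$. To \textit{recover the support} is to output a copy of $V$. Every copy that meets $\Lambda$ lies in $\Lambda'=\Lambda+\Lambda-\Lambda$. We write $W=(V-V)\setminus\{0\}$.

We discard the zero lag, so from now on (\ref{auto}) applies to $w\ne0$ and $a_x(0)=0$. We abbreviate $a=a_x$. Let $H$ contain one of $\pm w$ for each nonzero $w\in\Lambda-\Lambda$. The data are
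\begin{equation}\label{data}
y(w)=a(w)+\sigma z(w),\qquad w\in H,
\end{equation}
where all real and imaginary parts of $z$ are independent standard normals, independent of $x$. This corresponds to white Gaussian noise on the intensities, together with an unknown constant background.

We set $y(-w)=\overline{y(w)}$ and $y(0)=0$. Outside $\Lambda-\Lambda$, where $a=0$, we fill in $y$ with fresh noise of the same law when needed. Unmarked norms and inner products of arrays are those of $\ell^2(\Z^d)$, and $*$ denotes convolution.

\begin{definition}[Regular set, admissible signal]
Let $C_0=C_0(\theta)$ be the constant of Lemma \ref{typical}. A set $U$ is \textbf{regular} if
\begin{enumerate}
\item $\big||U|-s\big|\le s^{2/3}$;
\item each nonzero vector is the difference of at most $C_0$ ordered pairs from $U$, and each vector is the sum of at most $C_0$ such pairs;
\item at most $s^2/\ln N$ ordered pairs of distinct points share their difference with another pair.
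\end{enumerate}
A signal is \textbf{admissible} if its support is a regular subset of $\Lambda$ and its nonzero values have modulus in $[1/2,2B]$.
\end{definition}

\subsection{Seed, selection and cleaning steps}
The intersection step of \cite{JOH,NW} keeps a point if its differences with a few known scatterers all lie in $W$. In strong noise, membership in $W$ cannot be tested. We therefore add the shifted autocorrelations instead of intersecting their supports, as in Buerger's sum function \cite{Buerger}. About $1+\tau$ known scatterers suffice to average out the noise. We find them by enumeration, as is done for planted clique and sparse PCA \cite{AKS,DKWB}. The main difficulty is to show that a wrong seed cannot produce a wrong signal that fits the data.

\begin{algorithm}[h]
\caption{Seeded superposition}\label{alg}
\textbf{Input:} $y$, $\sigma$, $s$, a small constant $\eps$ and a large constant $C_2$.\\
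\textbf{Output:} An estimate of a copy of $V$.
\begin{algorithmic}[1]
\State Draw independent arrays $g^1,g^2,g^3$ distributed as $\sqrt3\sigma z$. Put $y^r=y+g^r-(g^1+g^2+g^3)/3$.
\State Put $m=\lceil C_2(1+\tau)\rceil$ and fix a finite $\eps$-net $\mathcal N\subseteq\{\xi:1\le|\xi|\le B\}$.
\State \textit{Seed step:} For each signal $b$ on $\Lambda$ with exactly $m$ nonzero values, all in $\mathcal N$, compute $(y^1*b)/\|b\|^2$ on $\Lambda$. Set its entries of modulus below $1/2$ to zero and call the result $x_b$.
\State \textit{Selection step:} Among the admissible $x_b$, let $x'$ minimize $\sum_{w\in H}|y^2(w)-a_{x_b}(w)|^2$. If there are none, stop.
\State \textit{Cleaning step:} Return $\{u\in\Lambda':|(y^3*x')(u)|\ge\|x'\|^2/2\}$.
\end{algorithmic}
\end{algorithm}

Given $x$, the arrays $y^1,y^2,y^3$ are jointly Gaussian and uncorrelated. They are therefore independent instances of (\ref{data}) with variance $3\sigma^2$.

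\subsection{Time complexity}
There are at most $(N|\mathcal N|)^m$ seeds, and each is processed in polynomial time. The total time is $N^{O(1+\tau)}$. Here and in the reduction below, real arithmetic and sampling from explicit one-dimensional distributions count as elementary operations.

\section{Theoretical Results}\label{sec:results}
\subsection{Probabilistic Setting}
Let $q$ be a probability distribution on $\Lambda$ with
\[
q_*:=\max_u q(u)=N^{-1+o(1)} .
\]
Draw $k\sim\mathrm{Poisson}(s)$ and independent points $v_1,\dots,v_k$ from $q$, and set $x=\sum_{i\le k}\xi_i\delta_{v_i}$ with $1\le|\xi_i|\le B$. The case $\xi_i\equiv1$ is called \textit{unit amplitudes}. The small parameter in our proofs is
\[
\lambda=s^2q_*=N^{-(1-2\theta)+o(1)} .
\]
Since $\lambda\to0$, the points are distinct w.h.p.

This setting includes the uniform distribution on a cube or ball. It also includes the discretized Gaussian process of \cite{NW}, truncated to the window $[-2,2]^d$. The truncation changes that process with probability $o(1)$, and $q_*=O(N^{-1}\ln^{d/2}N)$.

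\subsection{Main Results}
\begin{theorem}[Recovery]\label{thm:alg}
There are constants $c,C,\eps,C_2$, depending only on $d,\theta,B$, such that for $\tau\le cs$, Algorithm \ref{alg} recovers the support w.h.p.\ in time $N^{C(1+\tau)}$. The amplitudes may depend arbitrarily on the positions.
\end{theorem}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Assume unit amplitudes and $s/\tau\to\beta\in(0,\infty)$. Put
\[
\beta_*=\max\{4(1-\theta),\;2(1+\sqrt\theta)^2\}.
\]
If $\beta>\beta_*$, some estimator recovers the support w.h.p. If $\beta<\beta_*$, every estimator recovers it with probability $o(1)$.
\end{theorem}

The first term of $\beta_*$ comes from supports unrelated to $V$, and the second from moving one scatterer. They cross at $\theta=1/9$.

Both theorems rest on the following lemma. Its main content is part (c): whatever seed is tried, the points compatible with it lie on boundedly many copies of $V$.

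\begin{lemma}[Typical supports]\label{typical}
There are constants $C_0,C_1,h$ depending only on $\theta$, and for each $\eps>0$ a constant $m_0(\eps)$, such that w.h.p.:
\begin{enumerate}
\item[(a)] The points $v_i$ are distinct and $V$ is regular.
\item[(b)] For all $m_0(\eps)\le m\le k$ and all $u$, at most $\eps m$ triples $(i,j,l)$ satisfy $i\le m$, $l\notin\{i,j\}$ and $v_i+v_j-v_l=u$.
\item[(c)] For every $T\subseteq\Lambda$ with $|T|=h$, the set $\{u:u-T\subseteq W\}$ is covered by $C_1$ copies of $V$.
\end{enumerate}
\end{lemma}

Letting $\eps$ tend to zero slowly, we see that w.h.p.\ the count in (b) for $m=k$ is $o(s)$, uniformly in $u$. We call $V$ \textit{typical} if this, (a) and (c) hold. Typical supports satisfy a global stability estimate in which the competing support is unknown.

\begin{lemma}[Rigidity]\label{rigid}
There is a constant $C$ such that the following holds for each fixed $\delta>0$ and all large $N$. If $V$ is typical, $x'$ is admissible and $\|a_{x'}-a\|^2\le\delta s^2$, then $\|x'-\tilde x\|^2\le C\delta s$ for some $\tilde x$ equivalent to $x$.
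\end{lemma}

\subsection{Hardness from Planted Clique}
We use the planted clique conjecture in the form of \cite[Conjecture 3.1]{BBH19}. Suppose $\limsup\ln\kappa/\ln M<1/2$, and consider testing $G(M,1/2)$ against the same graph with a clique planted on $\kappa$ random vertices. The conjecture says that for every sequence of randomized polynomial-time tests, the sum of the two error probabilities has $\liminf$ at least $1$.

\begin{theorem}[Hardness]\label{thm:pc}
Assume the planted clique conjecture, and that $q$ can be sampled in polynomial time. Let $\mathcal A$ be a randomized polynomial-time algorithm.
\begin{enumerate}
\item[(i)] If $\theta<1/4$ and $\tau\ge C(\theta)\ln^2N$, then with unit amplitudes $\mathcal A$ recovers the support with probability $o(1)$.
\item[(ii)] Let $1/4\le\theta<1/2$ and $\tau\ge N^{2\theta-1/2+\eps}$ for a fixed $\eps>0$. For a constant $B=B(\theta)$ and each $N$, there is a deterministic sequence of integer amplitudes, $1\le|\xi_i|\le B$, for which $\mathcal A$ recovers the support with probability $o(1)$.
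\end{enumerate}
\end{theorem}

Since $2\theta-1/2<\theta$, Theorems \ref{thm:alg} and \ref{thm:pc} give a conditional gap between possible and efficient recovery for every $\theta<1/2$. The reduction sends the vertices of the graph to random pixels and records each edge at the difference of its endpoints. The clique becomes the set of scatterers, and all other edges become measurement noise.

\subsection{A Low-Degree Lower Bound}
Theorem \ref{thm:pc} leaves a range of $\tau$ undecided, which we address for polynomial estimators. Assume unit amplitudes and keep only the real part of $y$, since the imaginary part is independent noise. The indicators $\chi_w=\one\{w\in W\}$ do not depend on the choice of copy, and support recovery determines all of them.

We also consider the \textit{capped data} $\min\{a(w),C_0\}+\sigma z(w)$. They equal (\ref{data}) w.h.p.\ by Lemma \ref{typical}, so every algorithm has the same success probability on both, up to $o(1)$.

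\begin{theorem}[Low-degree estimators]\label{thm:ld}
Assume unit amplitudes. There is $c>0$ with the following property. Let $f_w$, $w\in H$, be real polynomials of degree at most $D\le N^c$, evaluated either
\begin{enumerate}
\item[(i)] on the data (\ref{data}), with $D\le c\,\tau^{1/3}\ln N$, or
\item[(ii)] on the capped data, with $D\le c\,\tau\ln N$.
\end{enumerate}
Then they do asymptotically no better than the zero estimator:
\[
\sum_{w\in H}\E(f_w-\chi_w)^2\ge(1-o(1))\sum_{w\in H}\E\chi_w^2 .
\]
\end{theorem}

Failure at degree $D$ is commonly read as evidence that time roughly $e^D$ is needed, up to logarithmic factors in the exponent \cite{DKWB,SW}. That reading is a heuristic. It suggests that bounded $\tau$ is exactly the polynomial-time regime, and that the exponent in Theorem \ref{thm:alg} has the right order when $\tau$ is at most a small power of $N$.

\section{Conclusion}
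For random supports with $\theta<1/2$ and unit amplitudes, Fourier intensities determine the support up to noise variance $s/(\beta_*\ln N)$ and no further. Algorithm \ref{alg} reaches a constant fraction of this level for all amplitudes of modulus in $[1,B]$, at a cost exponential in $\tau\ln N$. Under the planted clique conjecture, no polynomial-time algorithm can do the same once $B$ is a large enough constant.

We have not obtained a reduction covering all unbounded $\tau$, nor the degree bound of Theorem \ref{thm:ld}(ii) without the cap. The range $\theta\ge1/2$ is also outside our arguments.

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{typical}}
Condition on $k$, with $|k-s|\le s^{2/3}$, which holds w.h.p. We use the disjointness bound of Erd\H{o}s and Tetali \cite{ET}. Consider events indexed by tuples of indices, each determined by the corresponding points, whose probabilities sum to at most $\mu$. By independence, the probability that $J$ of them occur on pairwise disjoint index sets is at most $\mu^J/J!$. If no $J$ do, then a maximal disjoint family of occurring tuples has at most $J-1$ members and meets every occurring tuple.

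(a) The points are distinct w.h.p.\ because $k^2q_*\le4\lambda\to0$. For pairs with a prescribed nonzero difference, or a prescribed sum, we can take $\mu=4\lambda$. Choose $J$ with $J(1-2\theta)>2$ and take a union bound over the $O(N)$ prescribed values. Each index belongs to at most two ordered pairs with a given difference or sum, so $C_0=4J$ works.

For two different ordered pairs of distinct indices, equality of their differences is a nontrivial linear relation and has probability at most $q_*$. The expected number of such equalities is $O(\lambda s^2)$. Markov's inequality gives the last condition of regularity.

(b) Here $\mu=4m\lambda$. With $J=\lceil\eps m/(9C_0)\rceil$ and $m\ge m_0(\eps)$,
\[
\mu^J/J!\le(36eC_0\lambda/\eps)^J\le N^{-3}.
\]
This allows a union bound over $m$ and the $O(N)$ possible $u$. Fixing one coordinate of a triple prescribes the nonzero difference or the sum of the other two points. By (a), each index therefore lies in at most $3C_0$ occurring triples. Their total number is at most $9C_0(J-1)\le\eps m$.

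(c) Choose an integer $g$ with $g(1-2\theta)>2$, and put $h=3g$. For $t_1,\dots,t_g\in\Lambda$, consider tuples of $2g$ distinct indices such that
\begin{equation}\label{match}
t_1+v_{i_1}-v_{j_1}=\dots=t_g+v_{i_g}-v_{j_g}.
\end{equation}
Their probabilities sum to at most $k^{2g}q_*^{g-1}\le(4\lambda)^gN\le N^{-1}$. Take $J=g+1$ and a union bound over the $N^g$ choices of $t_1,\dots,t_g$. W.h.p., for every choice, some set $I$ of at most $2g^2$ indices meets every solution of (\ref{match}). The common value in (\ref{match}) then lies in $(t_r+v_i)-V$ or $(t_r-v_i)+V$ for some $r\le g$ and $i\in I$. These are at most $4g^3$ copies.

Now let $u-T\subseteq W$, and write $u=t+v_{i(t)}-v_{j(t)}$ with $i(t)\ne j(t)$ for each $t\in T$. Suppose $i(t)=i(t')$ for some $t\ne t'$. Then $v_{j(t)}-v_{j(t')}=t-t'$, which leaves at most $C_0$ values of $j(t)$, and $u\in(t-v_{j(t)})+V$. The case $j(t)=j(t')$ is symmetric. Together these cases account for at most $2C_0h^2$ copies.

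Otherwise each pair $\{i(t),j(t)\}$ meets at most two of the others. A greedy choice gives $g$ disjoint pairs, so $u$ is a common value in (\ref{match}) for some $t_1,\dots,t_g\in T$. Hence $C_1=2C_0h^2+4g^3h^g$ works. \hfill$\square$

\medskip
We record two consequences. Call $u,u'$ \textit{adjacent} if $u-u'\in W$. If $u\notin V$ and $u-v_i=v_j-v_l$ with $j\ne l$, then $l\ne i$. Adjacency is invariant under translation and reflection, so for typical $V$,
\begin{equation}\label{outside}
\text{a point outside a copy of $V$ is adjacent to $o(s)$ points of that copy.}
\end{equation}
Next let $x_m=\sum_{i\le m}\xi_i\delta_{v_i}$. Then
\[
(a*x_m)(u)=\sum_{i\le m}\sum_{j\ne l}\xi_i\xi_j\overline{\xi_l}\,\one\{v_i+v_j-v_l=u\}.
\]
The terms with $l=i$ sum to $x(u)(\|x_m\|^2-|x_m(u)|^2)$, and (b) counts the others. Thus
\begin{equation}\label{super}
\big\|a*x_m-\|x_m\|^2x\big\|_\infty\le B^3(\eps m+1),\qquad m_0(\eps)\le m\le k .
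\end{equation}
For $m=k$ and typical $V$ the left side is $o(s)$, and it is unchanged if $x$ is replaced by an equivalent signal.

\subsection{Proof of Lemma \ref{rigid}}
Let $U$ be the support of $x'$. A nonadjacent ordered pair of distinct points of $U$ whose difference is unshared contributes at least $1/16$ to $\|a_{x'}-a\|^2$. By regularity, at most $17\delta|U|^2$ ordered pairs in $U$, including diagonal pairs, are nonadjacent.

Averaging over $h$-subsets of $U$, we find $T$ such that all but $17h\delta|U|$ points of $U$ are adjacent to every point of $T$. By Lemma \ref{typical}(c), those points lie in copies $V_1,\dots,V_{C_1}$ of $V$. Put
\[
U_r=(U\cap V_r)\setminus(V_1\cup\dots\cup V_{r-1}).
\]
For $r<r'$, (\ref{outside}) shows that there are $o(s^2)$ adjacent pairs between $U_r$ and $U_{r'}$. Counting all adjacent pairs gives
\[
(1-17\delta)|U|^2\le\sum_r|U_r|^2+34h\delta|U|^2+o(s^2).
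\]
Hence $|U_r|\ge(1-C\delta)|U|$ for some $r$. Replace $x$ by an equivalent signal supported on $V_r$, so that $|U\triangle V|\le C\delta s$.

If $u\ne u'$ lie in $U\cap V$ and their difference is unshared in both $U$ and $V$, then
\[
x'(u)\overline{x'(u')}-x(u)\overline{x(u')}=(a_{x'}-a)(u-u').
\]
Different such pairs use different lags. There are $O(\delta s^2)$ other pairs in $U\cup V$, and all amplitudes are bounded. It follows that $\|x'x'^*-xx^*\|_F^2\le C\delta s^2$. With $S=\|x\|^2+\|x'\|^2\ge s/2$,
\[
\|x'x'^*-xx^*\|_F^2\ge\tfrac12S^2-2|\inner{x}{x'}|^2\ge\tfrac12S\,\big(S-2|\inner{x}{x'}|\big).
\]
The last factor equals $\min_\phi\|x'-e^{\mathrm i\phi}x\|^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:alg}}
In this proof $C$ does not depend on $\eps$. We choose $\eps$ small, then $C_2$ large, then $c$ small. In particular $\max\{m_0(\eps),1/\eps\}\le m\le k$. Condition on $x$, with $V$ typical and (\ref{super}) valid. Note that $\|a\|_\infty\le C_0B^2$.

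For a fixed signal $b$, the real and imaginary parts of $(z*b)(u)$ are centered Gaussians of variance at most $2\|b\|^2$. So if $b$ is independent of the noise in $y^r$, then w.h.p.
\begin{equation}\label{noise}
\max_{u\in\Lambda'}|((y^r-a)*b)(u)|\le C\sqrt\tau\,\|b\| .
\end{equation}

Step 1: \textit{a good seed}. Let $b$ be $x_m$ with its values rounded to $\mathcal N$. Then $\|b-x_m\|_1\le\eps m$ and $\|b\|^2\ge m$. By (\ref{super}) and (\ref{noise}), $(y^1*b)/\|b\|^2$ differs from $x$ on $\Lambda$ by at most $C\eps+C\sqrt{\tau/m}\le C\eps$. So $x^\circ:=x_b$ has support exactly $V$ and is admissible. Its autocorrelation differs from $a$ on at most $k^2$ lags, by at most $C\eps$ on each. Thus $e^\circ:=\|a_{x^\circ}-a\|\le C\eps s$.

Step 2: \textit{selection}. Condition also on $y^1$. There are at most $N^{2m}$ candidates. By a Gaussian union bound, w.h.p.\ all of them satisfy
\[
|\mathrm{Re}\inner{y^2-a}{a_{x_b}-a}|\le C\sqrt{m\tau}\,\|a_{x_b}-a\|.
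\]
Put $e'=\|a_{x'}-a\|$. Comparing $x'$ with $x^\circ$ gives $e'^2\le(e^\circ)^2+C\sqrt{m\tau}\,(e'+e^\circ)$. Hence
\[
e'^2\le C\big((e^\circ)^2+m\tau\big)\le C\eps^2s^2
\]
when $c$ is small. Lemma \ref{rigid} provides $\tilde x$ equivalent to $x$ with $\|x'-\tilde x\|^2\le C\eps^2s$. Both signals have $O(s)$ nonzero entries, so $\|x'-\tilde x\|_1\le C\eps s$. The support of $\tilde x$ meets $\Lambda$ and therefore lies in $\Lambda'$.

Step 3: \textit{cleaning}. By (\ref{super}) with $m=k$, we have $\big\|a*x'-\|x'\|^2\tilde x\big\|_\infty\le C\eps s$. The signal $x'$ is independent of the noise in $y^3$, so (\ref{noise}) adds an error of at most $C\sqrt{\tau s}\le\eps s$. Since $\|x'\|^2\ge s/5$, the function $(y^3*x')/\|x'\|^2$ is within $C\eps<1/2$ of $\tilde x$ on $\Lambda'$. The output is the support of $\tilde x$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}
We keep only real parts. For a set $U$ write $a_U=a_{\one_U}$ and $\Phi(U)=\frac12\inner{y}{a_U}$. Relative to pure noise, the log-likelihood of $U\subseteq\Lambda$ is
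\begin{equation}\label{lik}
\sigma^{-2}\big(\Phi(U)-\|a_U\|^2/4\big).
\end{equation}
Regular sets satisfy $\|a_U\|^2=(1+o(1))s^2$. For a real even array $b$ with $b(0)=0$, the variance of $\inner zb$ is $2\|b\|^2$.

Put $F=y*\one_V$. Given a typical $V$, this is a Gaussian field, and by (\ref{super}) and regularity,
\begin{equation}\label{field}
\E F(u)=s\one_V(u)+o(s),\qquad \mathrm{Var}\,F(u)=(1+o(1))\sigma^2s=\frac{(1+o(1))s^2}{\beta\ln N}.
\end{equation}
For $u\ne u'$, the covariance is $\sigma^2$ times the number of solutions of $u-v=\pm(u'-v')\ne0$ in $V$. That number is at most $2C_0$, so the correlations are $O(1/s)$.

In Steps 1--3 we assume $\beta>\beta_*$ and condition on a typical $V$. Steps 4 and 5 prove the converse. The division into approximate and exact recovery follows \cite{HWX}, and the comparison by overlap in Step 2 is in the spirit of \cite{NZ}.

\medskip
Step 1: \textit{counting by overlap}. Put $\rho(U)=\inner{a_U}{a}/\|a\|^2\ge0$. We claim that for fixed $\rho\in[0,1]$, the number of regular $U\subseteq\Lambda$ with $\rho(U)\ge\rho$ is at most
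\begin{equation}\label{count}
\exp\big((1-\sqrt\rho+o(1))(1-\theta)\,s\ln N\big).
\end{equation}
Lags with $a(w)\ge2$ contribute $o(s^2)$ to $\inner{a_U}{a}$. So such a set has at least $(\rho-o(1))s^2$ adjacent ordered pairs.

Fix a small $\eps>0$, and call $u\in U$ heavy if it has at least $\eps s$ neighbours in $U$. At most $2\eps s|U|$ adjacent pairs contain a point that is not heavy. Hence there are at least $(\sqrt\rho-2\sqrt\eps)s$ heavy points.

For a large constant $h'$, a random $h'$-subset of $U$ contains $h$ neighbours of a given heavy point with probability at least $1-\eps$. By averaging and Lemma \ref{typical}(c), all but $\eps|U|$ heavy points lie in $C_1\binom{h'}h$ copies of $V$.

We can now specify $U$ by these copies, by its part inside them, and by at most $r=(1-\sqrt\rho+4\sqrt\eps)s$ further points. Only copies meeting $\Lambda$ are needed, so the number of choices is at most $N^{O(1)}2^{O(s)}(eN/r)^r$. As $\eps$ is arbitrary, (\ref{count}) follows.

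\medskip
Step 2: \textit{approximate recovery}. Let $\widehat U$ maximize $\Phi$ over regular subsets of $\Lambda$. With $\rho=\rho(U)$,
\[
2(\Phi(U)-\Phi(V))=-(1-\rho)\big(\|a\|^2+\sigma\inner za\big)+\sigma\inner{z}{a_U-\rho a}.
\]
W.h.p.\ $\sigma\inner za=o(s^2)$. The last term has variance $2\sigma^2(1-\rho^2+o(1))s^2$. Fix $\delta>0$. For $\rho\le1-\delta$, the probability that this term exceeds $(1-\rho-o(1))s^2$ is at most
\[
\exp\Big(-\Big(\frac{1-\rho}{1+\rho}-o(1)\Big)\frac\beta4\,s\ln N\Big).
\]
We have $(1-\rho)/(1+\rho)\ge1-\sqrt\rho\ge\delta/2$ and $\beta/4>1-\theta$. Divide $[0,1-\delta]$ into finitely many sufficiently short intervals, and use (\ref{count}) and a union bound on each. This shows that $\rho(\widehat U)>1-\delta$ w.h.p.

As $\delta$ is arbitrary, $\|a_{\widehat U}-a\|^2=o(s^2)$ w.h.p. By Lemma \ref{rigid}, some copy $\widetilde V$ of $V$ satisfies $|\widehat U\triangle\widetilde V|=o(s)$.

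\medskip
Step 3: \textit{exact recovery}. Put $\gamma=1/(1+\sqrt\theta)$ and fix a small $\delta>0$. Our estimator maximizes $\Phi(U)-\gamma s|U|$ over regular $U\subseteq\Lambda'$ with $|U\triangle\widehat U|\le\delta s$.

The set $\widetilde V$ is feasible, and the objective is invariant under translation and reflection. So it suffices to show that $V$ has a strictly larger objective than every regular $U\subseteq\Lambda'':=\Lambda+\Lambda'-\Lambda'$ with $1\le r:=|U\triangle V|\le2\delta s$. With $g=\one_U-\one_V$, the objective at $U$ minus that at $V$ is
\begin{equation}\label{local}
\sum_ug(u)\big(F(u)-\gamma s\big)+\tfrac12\inner{a}{a_g}+\tfrac\sigma2\inner{z}{a_g}.
\end{equation}
By (\ref{field}) and a union bound, w.h.p.
\[
\min_VF\ge\big(1-\sqrt{2\theta/\beta}-o(1)\big)s,\qquad \max_{\Lambda''\setminus V}F\le\big(\sqrt{2/\beta}+o(1)\big)s .
\]
Since $\beta>2(1+\sqrt\theta)^2$, we have $\sqrt{2/\beta}<\gamma<1-\sqrt{2\theta/\beta}$. The first term of (\ref{local}) is thus at most $-csr$, with $c$ independent of $\delta$. The second is at most $C_0r^2$.

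For the third, note that a subset $A$ of a regular set satisfies $\|\widehat{\one_A}\|_4^4=|A|^2+\|a_A\|^2\le(1+C_0)|A|^2$, where the transform is taken on the torus. The triangle inequality in $L^4$ gives $\|a_g\|\le\|\hat g\|_4^2\le Cr$. There are at most $(2|\Lambda''|)^r$ choices of $g$ for each $r$. Hence w.h.p., for all of them,
\[
\sigma|\inner z{a_g}|\le Cr\sqrt{r\tau}\le C\sqrt\delta\,sr .
\]
For small $\delta$, (\ref{local}) is negative.

\medskip
Step 4: \textit{impossibility for $\beta<4(1-\theta)$}. Choose $\beta<\beta'<4(1-\theta)$. If the true support is a regular set $U$, then (\ref{lik}) has mean $(1+o(1))\beta s\ln N/4$ and variance twice its mean. So w.h.p.\ it is at most $\beta's\ln N/4$.

The prior probability of the configuration $\one_U$ is
\[
e^{-s}\prod_{u\in U}sq(u)\le\exp\big(-(1-\theta-o(1))s\ln N\big).
\]
Any output has $O(N)$ copies inside $\Lambda$. Changing measure to pure noise bounds the success probability by
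\[
o(1)+O(N)\exp\big((\beta'/4-(1-\theta)+o(1))s\ln N\big)=o(1).
\]

\medskip
Step 5: \textit{impossibility for $\beta<2(1+\sqrt\theta)^2$}. Sites with $q(u)\ge1/(2N)$ carry at least half the mass, so $N^{1-o(1)}$ of them lie outside $V$. By Slepian's inequality, the maximum of $J\to\infty$ jointly Gaussian standard variables with correlations uniformly $o(1)$ is at least $(1-o(1))\sqrt{2\ln J}$ w.h.p. By (\ref{field}), w.h.p.\ there are such a site $u$ and a point $v\in V$ with
\[
F(u)-F(v)\ge\big((1+\sqrt\theta)\sqrt{2/\beta}-1-o(1)\big)s\ge2cs .
\]
Let $U=(V\setminus\{v\})\cup\{u\}$. Then $\Phi(U)-\Phi(V)=F(u)-F(v)-y(u-v)$, and $\max_H|y|=O(\sqrt s)$ w.h.p.

The quantity $\|a_U\|^2-k(k-1)$ counts equalities between the differences of two different ordered pairs of distinct points of $U$. Those not involving $u$ also occur in $V$. Those involving $u$ have the form $u=v_i+v_j-v_l$ or $2u=v_i+v_j$, and there are $o(s)$ of them. Thus $\|a_U\|^2\le\|a\|^2+o(s)$.

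The prior ratio is $q(u)/q(v)\ge N^{-o(1)}$. By (\ref{lik}), the posterior probability of $\one_U$ is at least $N^{c\beta}$ times that of $\one_V$.

Given $y$, call a regular set \textit{beaten} if exchanging one point raises its posterior probability by this factor. We have shown that $V$ is beaten w.h.p. Distinct copies of a regular set share at most $C_0$ points, so single exchanges cannot turn two of them into the same set. The beaten copies of any output therefore have total posterior probability at most $N^{-c\beta}$. The success probability is $o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:pc}}
Suppose the conclusion fails. Then for infinitely many $N$, $\mathcal A$ succeeds with probability at least a constant $p_0>0$: for unit amplitudes in case (i), and for every integer sequence with $1\le|\xi_i|\le B$ in case (ii). We construct a test for planted clique with
\[
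M=\lfloor N^{1/2-\alpha}\rfloor,\qquad\kappa=\lfloor N^{1/4-\alpha}\rfloor .
\]
In case (i), take $\alpha=(1/4-\theta)/2$ and $L=1$. In case (ii), take $0<\alpha<\min\{\eps/3,(1/2-\theta)/2\}$, and let $L$ be the least power of two above $s\ln N/\kappa$. In both cases $\ln\kappa/\ln M$ has a limit below $1/2$, and
\begin{equation}\label{params}
\kappa L/s\to\infty,\qquad \kappa L/M\le N^{-c(\theta)},\qquad L^2\ln^2N=o(s),\qquad \tau\ge CL^2\ln^2N .
\end{equation}
The constant in the last inequality can be taken as large as we need.

Steps 1--3 adapt known devices: planted diagonals \cite{BBH19}, conversion of bits to Gaussians \cite{MW,BBH18}, and orthogonal spreading of the spike \cite{BBH18}. Step 4 is a randomized form of encoding a graph by differences, which appears in worst-case reductions such as \cite{KM}.

\medskip
Step 1: \textit{the diagonal}. Let $M'\in[4M,5M]$ be a multiple of $L$. Add $M'-M$ vertices, with all new edges independent and fair. Draw $J\sim\mathrm{Bin}(M',1/2)$, so that $J\ge M$ w.h.p. Put loops on all old vertices and on $J-M$ new ones, and relabel the vertices at random.

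Let $Q$ be the clique, with $Q=\emptyset$ under the null. Given $Q$ and the edges, the looped vertices are $Q$ and a uniform $(J-|Q|)$-subset of its complement. The law of $J-|Q|$ is within total variation $O(\kappa/\sqrt M)=o(1)$ of $\mathrm{Bin}(M'-|Q|,1/2)$. Up to this error, we have a symmetric matrix of bits, equal to one on $Q\times Q$ and otherwise independent and fair.

\medskip
Step 2: \textit{Gaussian entries}. Put $t=\sqrt{8\ln N}$ and $\mu=1/(2t)$. Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of a normal variable of mean $\mu$ and variance $1$, conditioned to be at most $t$. Then $\varphi_1\le(e^{1/2}+o(1))\varphi$, so $\varphi_0=2\varphi-\varphi_1$ is a density.

Replace each bit $b$ on or above the diagonal by a sample from $\varphi_b$, keeping the matrix symmetric. Fair bits become standard normals. Forced bits become normals of mean $\mu$, up to total variation $O(N^{-4})$ each. Add independent standard normals on the diagonal. Up to total variation $o(1)$, the result is
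\[
G=\mu\one_Q\one_Q^T+Z ,
\]
where $Z$ is an independent GOE matrix with off-diagonal variance $1$.

\medskip
Step 3: \textit{spreading and thinning}. Let $R$ be block diagonal with $L\times L$ Hadamard blocks. Since $R/\sqrt L$ is orthogonal,
\[
G':=RGR^T/\mu=\zeta\zeta^T+(L/\mu)Z',\qquad\zeta=R\one_Q,
\]
where $Z'$ is again GOE and independent of $Q$.

Suppose the clique is present. By (\ref{params}), w.h.p.\ no block contains more than a constant $B(\theta)$ of its vertices, and only $o(\kappa)$ of its vertices share a block. Then $\zeta$ has integer entries of modulus at most $B$, and its support has size $k_0\ge\kappa L/2$. In case (i), $\zeta=\one_Q$.

Keep each index independently with probability $s/k_0$. As $k_0$ is unknown, we do this and the remaining steps for every integer guess in $[\kappa L/2,M']$. For the correct guess, the number of kept support indices is $\mathrm{Bin}(k_0,s/k_0)$, which is within total variation $s/k_0=o(1)$ of $\mathrm{Poisson}(s)$. These indices can be generated as an initial segment, of independent length, of a random ordering of the support. Conditioning on $\zeta$ and this ordering fixes an amplitude sequence, which we extend by ones.

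\medskip
Step 4: \textit{from a matrix to an autocorrelation}. Give every kept index an independent position $v_i\sim q$. Let $r(w)$ be the number of pairs of kept indices with $v_i-v_j=w$. Since $M'^2q_*=N^{-2\alpha+o(1)}$, the proof of Lemma \ref{typical}(a) shows that w.h.p.\ the positions are distinct and $r(w)\le C(\alpha)$ for all $w\in H$. Define
\[
y(w)=\sum_{v_i-v_j=w}G'_{ij}+\sqrt{\sigma^2-r(w)L^2/\mu^2}\;g_w+\mathrm i\,\sigma g'_w,\qquad w\in H,
\]
with fresh standard normals $g_w,g'_w$. The square root is real by (\ref{params}).

Each unordered pair of indices is used at exactly one $w\in H$. Given the kept indices, their positions and $\zeta$, the noise thus has exactly the law in (\ref{data}). The mean is the autocorrelation of $\sum\zeta_i\delta_{v_i}$, summed over kept indices. For the correct guess, $\mathcal A$ recovers the support of this signal with probability at least $p_0-o(1)$.

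\medskip
Step 5: \textit{the test}. For each copy of the output of $\mathcal A$ inside $\Lambda$, let $I$ be the set of kept indices whose positions lie in that copy. Declare a clique if, for some guess and some copy, $|I|\le2s$ and $\|G'_{I\times I}\|_{\rm op}\ge s/4$.

By Gaussian concentration and a union bound, w.h.p.\ every principal submatrix of $Z'$ of order at most $2s$ has norm at most $C\sqrt{s\ln N}$. After multiplication by $L/\mu$, this is $o(s)$ by (\ref{params}). So under the null, the test declares a clique with probability $o(1)$.

If the clique is present and $\mathcal A$ succeeds, one of the sets $I$ is the kept support of $\zeta$. W.h.p.\ it has $(1+o(1))s$ elements, and then $\|G'_{I\times I}\|_{\rm op}\ge\|\zeta_I\|^2-o(s)\ge s/4$. The test runs in polynomial time, and its errors sum to at most $1-p_0+o(1)$ for infinitely many $M$. This contradicts the conjecture. \hfill$\square$

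\subsection{Proof of Theorem \ref{thm:ld}}
Let $A=(A_w)_{w\in H}$ be the noiseless data. In case (i), $A_w=a(w)$ and we put $\nu=2$. In case (ii), $A_w=\min\{a(w),C_0\}$ and we put $\nu=1$. A configuration of $r$ scatterers has $\sum_wA_w\le r^2$, so in both cases
\begin{equation}\label{size}
\|A\|\le Cr^\nu .
\end{equation}
The hypothesis on the degree reads $D\le\min\{N^c,c\,\tau^{1/(2\nu-1)}\ln N\}$.

Fix $w_0\in H$ and write $\chi=\chi_{w_0}$. Let $K_m$ be the tensor whose entry at $(w_1,\dots,w_m)\in H^m$ is the joint cumulant of $\chi,A_{w_1},\dots,A_{w_m}$. Schramm and Wein \cite[Theorem 2.2 and Section 2.5]{SW} prove that in an additive Gaussian model $y=A+\sigma z$,
\begin{equation}\label{sw}
\mathrm{Corr}^2:=\sup_{\deg f\le D}\frac{(\E f(y)\chi)^2}{\E f(y)^2}\le\sum_{m=0}^D\frac{\|K_m\|^2}{\sigma^{2m}\,m!},
\end{equation}
where the norm is Euclidean. We show that $\mathrm{Corr}\le2\lambda^{2/3}$ by expanding $K_m$ in the number of scatterers, in the manner of a Mayer expansion.

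\medskip
Step 1: \textit{expansion}. The values $x(u)$ are independent Poisson variables with means $p_u=sq(u)$. Joint moments of $\chi$ and $A$ are entire functions of $p$, and hence so is $K_m$. Its Taylor series at $p=0$ is
\begin{equation}\label{taylor}
K_m=\sum_{\ell\ge0}\frac{s^\ell}{\ell!}\,\E\Psi(\mathbf u),\qquad
\Psi(\mathbf u)=\partial_{\eps_1}\cdots\partial_{\eps_\ell}K_m\Big(\sum_i\eps_i\delta_{u_i}\Big)\Big|_{\eps=0},
\end{equation}
where $\mathbf u=(u_1,\dots,u_\ell)$ has independent entries with law $q$. The intensity $\sum_i\eps_i\delta_{u_i}$ is realized by placing $n_i\sim\mathrm{Poisson}(\eps_i)$ scatterers at $u_i$, independently for each $i$.

For $w\in H$, let $I_w$ be the set of indices that occur in a pair with $u_i-u_j=w$. Say that a set $\Omega$ of lags \textit{links} $\mathbf u$ if the sets $I_w$, $w\in\Omega$, are nonempty, cover $\{1,\dots,\ell\}$, and form a connected hypergraph. We claim that the entry of $\Psi(\mathbf u)$ at $(w_1,\dots,w_m)$ vanishes unless $\{w_0,\dots,w_m\}$ links $\mathbf u$.

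Indeed, $A_w$ and $\chi_w$ depend only on the $n_i$ with $i\in I_w$. If some $I_w$ is empty, one variable in the cumulant is zero. If an index $i$ is uncovered, the cumulant does not depend on $\eps_i$. If the hypergraph is disconnected, the variables split into two independent groups and the cumulant is zero. In particular, only $\ell\ge2$ contributes to (\ref{taylor}).

\medskip
Step 2: \textit{the size of $\Psi$}. Put $\mathcal M(t)=\E e^{\inner tA}$. As formal power series,
\[
\sum_m\inner{K_m}{t^{\otimes m}}/m!=\E[\chi e^{\inner tA}]/\mathcal M(t).
\]
Up to degree $m$ we may replace $1/\mathcal M$ by $\sum_{j\le m}(1-\mathcal M)^j=\sum_{j\le m}b_j\mathcal M^j$, where $\sum|b_j|\le2^{m+1}$. For independent configurations $X_0,\dots,X_m$ of the given intensity, it follows that
\[
K_m=\sum_{j=0}^mb_j\,\E\big[\chi(X_0)\,(A(X_0)+\dots+A(X_j))^{\otimes m}\big].
\]
To first order in $\eps_i$, the vector of the $m+1$ counts attached to index $i$ has law $\delta_0+\eps_i\sum_{j=0}^m(\delta_{e_j}-\delta_0)$, where the $e_j$ are the coordinate vectors. So the mixed derivative of each expectation is a signed sum of $(2m+2)^\ell$ values of its integrand. In each value, $X_0,\dots,X_m$ are disjoint sublists of $\mathbf u$. By (\ref{size}) and the triangle inequality,
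\begin{equation}\label{psi}
\|\Psi(\mathbf u)\|\le2(2m+2)^\ell(C\ell^\nu)^m .
\end{equation}

\medskip
Step 3: \textit{near orthogonality}. Let $\mathbf u'$ be an independent list with the law of $\mathbf u$. Let $\pi$ be the probability that some $\Omega\ni w_0$ with $|\Omega|\le m+1$ links both lists. By Step 1,
\begin{equation}\label{orth}
\|\E\Psi(\mathbf u)\|^2=\E\inner{\Psi(\mathbf u)}{\Psi(\mathbf u')}\le\pi\max\|\Psi\|^2 .
\end{equation}
We prove that
\begin{equation}\label{pi}
\pi\le\ell^{2\ell}\,(C(m+1))^{6\ell}\,q_*^\ell .
\end{equation}
Put $b=\min\{\ell,m+1\}$, and note that $\ell^b=b^b(\ell/b)^b\le(e(m+1))^\ell$.

Suppose $\Omega$ links both lists. In each list, join two indices when their difference lies in $\pm\Omega$. At the cost of a factor $2$, assume that the graph of $\mathbf u$ has $r$ components and the graph of $\mathbf u'$ has at most $r$. No index is isolated, so $r\le\ell/2$.

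First consider $\mathbf u$. Because $\Omega$ links it, its components can be ordered so that the first contains a pair with difference $w_0$, and each later one contains a pair whose difference lies in $\Omega$ and occurs in an earlier component. For each lag so used, fix one reference pair in the earliest component where it occurs. There are at most $b$ reference pairs.

We obtain $r$ equations. Each involves an index absent from all preceding equations and from its own reference pair. For a fixed choice of indices, they therefore hold with probability at most $q_*^r$. There are at most $\ell^{2r}\le\ell^\ell$ choices of the $r$ pairs, $\ell^{2b}$ choices of the reference pairs, and $b^r$ assignments of references. So $\mathbf u$ admits such a system with probability at most
\[
\ell^\ell(C(m+1))^{3\ell}q_*^r .
\]

Now condition on $\mathbf u$. The graph of $\mathbf u'$ has a spanning forest with at least $\ell-r$ edges. Up to sign, these edges use at most $b$ lags, all of which are differences in $\mathbf u$. There are at most $\ell^{2b}$ choices of these lags. Each index is either a root or chooses a parent, a lag and a sign, which gives at most $(2b\ell+1)^\ell$ labelled forests. Each occurs with probability at most $q_*^{\ell-r}$. So such a forest exists with conditional probability at most
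\[
\ell^\ell(C(m+1))^{3\ell}q_*^{\ell-r}.
\]
Multiplying the two bounds and summing over $r$ proves (\ref{pi}).

\medskip
Step 4: \textit{summation}. Combine (\ref{taylor})--(\ref{pi}), using $\ell^\ell\le e^\ell\ell!$ and $s\sqrt{q_*}=\sqrt\lambda$:
\[
\|K_m\|\le\sum_{\ell\ge2}\big(C(m+1)^4\sqrt\lambda\big)^\ell(C\ell^\nu)^m .
\]
By (\ref{sw}),
\[
\mathrm{Corr}\le\sum_{\ell\ge2}\big(C(D+1)^4\sqrt\lambda\big)^\ell\sum_{m=0}^D\frac{(C\ell^\nu/\sigma)^m}{\sqrt{m!}} .
\]
For $m\le D$ we have $m!\le D^m$, and so $m!^{-1/2}\le D^{(\nu-1/2)m}/m!^\nu$. Define $Y\ge0$ by $Y^\nu=C\ell^\nu D^{\nu-1/2}/\sigma$. The inner sum is at most $\sum_m(Y^m/m!)^\nu\le e^{\nu Y}$.

Since $\sigma^2=\tau/\ln N$, the hypothesis on $D$ gives $Y\le C\sqrt c\,\ell\ln N$ for $c\le1$, with $C$ independent of $c$. Recall that $D\le N^c$ and $\lambda=N^{-(1-2\theta)+o(1)}$. For small enough $c$ and large $N$,
\[
\mathrm{Corr}\le\sum_{\ell\ge2}\big(CN^{4c+C\sqrt c}\sqrt\lambda\big)^\ell\le\sum_{\ell\ge2}\lambda^{\ell/3}\le2\lambda^{2/3}.
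\]
This holds for every $w_0$. Expanding the square therefore gives $\E(f_w-\chi_w)^2\ge\E\chi_w^2-4\lambda^{4/3}$ for all $w\in H$. The total loss is
\[
O(N\lambda^{4/3})=s^2N^{o(1)}\lambda^{1/3}=o(s^2),
\]
while $\sum_{w\in H}\E\chi_w^2=\E|W|/2\ge(1/2-o(1))s^2$ by Lemma \ref{typical}(a). \hfill$\square$

\end{document}
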